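# Neural Scaling Laws Beyond the Input Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the solvable model of Maloney, Roberts and Sully, the test loss inherits a power law $T^{-\alpha}$ from the spectrum of a very large latent space. If the learner sees only $N_{\rm in}$ random projections of the latent vector, this law stops at $T\approx N_{\rm in}$, although on natural data it continues. They left open how a nonlinear model can recover the lost directions, and how $\alpha$ relates to the intrinsic dimension of the data. We answer both questions by replacing their Gaussian latent distribution with a general one of intrinsic dimension $d$. We prove that *(i)* the optimal loss plateaus if $N_{\rm in}<d$ and decays polynomially if $N_{\rm in}>d$; *(ii)* for nowhere flat data with $\alpha\le1$, the optimal exponent is exactly $\alpha\min\{1,(N_{\rm in}-d)/2\}$; *(iii)* ridge regression on random ReLU features achieves the same formula with $2/d$ in place of $\alpha$, jointly in width and sample size; and *(iv)* no learner that is ignorant of the latent distribution has a better worst-case exponent.

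## 1 Introduction

The test loss of a large language model falls as a power of its size $N$ and of the number $T$ of training samples [1, 2]. Two explanations are in common use. In the *geometric* one, the data lie on a set of small intrinsic dimension $d$, and the exponent is a multiple of $1/d$ [3, 4]. In the *spectral* one, the data have very many latent features with variances $\lambda_I\asymp I^{-1-\alpha}$, and the exponent is $\alpha$ [4, 5].

Maloney, Roberts and Sully [5] made the second explanation solvable. They took Gaussian latent vectors, random linear labels and $N$ random linear features, and found an optimally regularized loss well described by $(1/N+1/T)^\alpha$.

They also identified a gap in this picture. A real network receives a fixed number $N_{\rm in}$ of inputs and builds its features nonlinearly. When they passed $N_{\rm in}$ projections of their latent data through a wide ReLU layer, the loss stalled at $T\approx N_{\rm in}$, while on MNIST it kept falling [5, §4.4]. This experiment, together with their proposal that $d\propto1/\alpha$ [5, §4.3], raises four questions:

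- For which latent distributions can the discarded directions be decoded?
- How many inputs are needed, and what exponent results?
- Does a random ReLU layer perform the decoding?
- Is the exponent set by the spectrum or by the intrinsic dimension?

We keep their random projections and random labels and change only the latent distribution. The answers involve one new quantity,
$$\eta\equiv\min\Big\{1,\frac{N_{\rm in}-d}{2}\Big\}.$$

Our main result, Theorem 1, shows that decoding becomes possible when $N_{\rm in}$ crosses $d$. Above this threshold, for nowhere flat data with $\alpha\le1$, the optimal test loss is
$$\mathcal L^\star(T)=T^{-\alpha\eta+o(1)}.\tag{1}$$
Thus any $N_{\rm in}\ge d+2$ random coordinates give the same exponent as the whole infinite-dimensional latent vector. This holds although the learner sees neither the projection nor any latent vector.

Theorem 2 shows that a random ReLU layer has loss at most $(1/N+1/T)^{(2/d)\eta-o(1)}$. Theorem 3 shows that this exponent in $T$ is the best that can be guaranteed without knowing the latent distribution. One always has $\alpha\ge2/d$, and all such pairs occur. The spectral and geometric exponents are therefore both exact answers, for different classes of learners.

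The main difficulty behind (1) is that the learner must work at resolution $T^{-\alpha/2}$, which can be far below the spacing $T^{-1/d}$ of its samples. We learn the joint support of inputs and labels at every resolution, and use a rotation symmetry to separate errors in that support from ambiguities in decoding.

Earlier theory has treated the ingredients separately. Polynomial activations extend the power-law spectrum of Gaussian data [6, 7]. For Gaussian latents, however, the optimal predictor is linear, so no activation can remove the plateau. Learning curves for kernels and random features are known when the regularity of the target as a function of the input is assumed [8, 9, 10]. Closest to our mechanism is work on predicting dynamical systems from self-intersecting embeddings [11, 12], which we discuss in §3.4.

<p align="center">◆◆◆◆</p>

In §2 we describe the properties of data and of random projections that we need. In §3 we define the model, determine the optimal loss and analyze the ReLU layer. In §4 we compare the two exponents and discuss the limits of the results, and in §5 we conclude. Appendix A constructs latent distributions with any admissible $(\alpha,d)$. Appendix B proves three estimates for the ReLU layer.

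## 2 Prerequisites for Decoding

We write $m\equiv N_{\rm in}$. The positive constants $c,C$ may change from line to line. They depend on $m$, on the constants in the properties below and on any fixed $\varepsilon>0$, but not on $N$ or $T$.

### 2.1 Data Properties

The latent space is a real separable Hilbert space $H$. The latent distribution $\mu$ has support $S$ in the unit ball, and $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\mathbb E[x\otimes x]$. We use three properties.

**(D) Intrinsic dimension $d>0$.** For $x\in S$ and $0<r\le1$,
$$cr^d\le\mu(B(x,r))\le Cr^d .$$
The number $d$ need not be an integer.

**(S) Spectral exponent $\alpha$.** For every $k\ge1$ there is a subspace $E_k$ of dimension at most $k$ such that
$$\sum_{I>k}\lambda_I\ge ck^{-\alpha},\qquad \sup_{x\in S}\operatorname{dist}(x,E_k)^2\le Ck^{-\alpha}.$$

**(F) Nowhere flat.** For every $p$, every affine subspace $E$ of dimension at most $p$ and every $r>0$,
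$$\mu\{x:\operatorname{dist}(x,E)\le r\}\le C_p\,r^d .$$

Recall that
$$\mathbb E\operatorname{dist}(x,V)^2\ge\sum_{I>k}\lambda_I\qquad\text{if }\dim V\le k.\tag{2}$$
So (S) says that $\lambda_I\asymp I^{-1-\alpha}$ and that no point carries much more than its share of the spectral tail. Property (F) says that a thickened flat captures no more data than boundedly many balls.

For $\rho\le1$, let $X_\rho$ be a maximal $\rho$-separated subset of $S$. By (D), $|X_\rho|\le C\rho^{-d}$, and at most $C(t/\rho)^d$ of its points lie within distance $t\ge\rho$ of a given point. Under (F) the same bound, with a constant depending on $p$, holds for the distance to a $p$-dimensional flat.

Taking $V=\operatorname{span}X_\rho$ in (2) shows that (D) and (S) force $\alpha\ge2/d$. A related inequality appears in [13].

***Example: moving edges.*** Families of images with sharp edges are not differentiable manifolds [14]. The simplest is $x(t)=\mathbf 1_{[0,t]}\in L^2[0,1]$, with $t$ uniform. Here $|x(t)-x(t')|^2=|t-t'|$ and $\lambda_I=\pi^{-2}(I-\frac12)^{-2}$, so (D) and (S) hold with $d=2$ and $\alpha=1$.

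To check (F), suppose that $p+2$ edges with spacings at least $h$ lie within $r$ of a $p$-dimensional flat. Their $p+1$ consecutive differences are orthogonal, have length at least $\sqrt h$, and lie within $2r$ of a $p$-dimensional subspace. This forces $h\le4(p+1)r^2$, which gives (F).

The three properties pass to finite powers of $\mu$, after rescaling. A scene with $D$ independent edges thus has $d=2D$ and still has $\alpha=1$.

### 2.2 Projection Properties

A *Gaussian map* $G:H\to\mathbb R^j$ has $j$ independent coordinates, each a centered Gaussian process with covariance $\langle x,x'\rangle$. In finite dimensions it is a matrix of standard Gaussians.

Let $n$ be a large parameter and put $\ell=\log n$. An event is *overwhelming* if it fails with probability $O(n^{-B})$ for every $B$. By (D), Dudley's entropy bound and Gaussian concentration [15], $G$ has a continuous version on $S$, and the following event is overwhelming:
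$$\sup_{x\in S}|Gx|\le\frac\ell4,\qquad \sup_{\substack{x,x'\in S\\|x-x'|\le\rho}}|G(x-x')|\le\frac{\ell\rho}4\quad\text{for all }\rho\in[1/n,1].\tag{3}$$

We also need to know how often $G$ brings points together. The proof follows Berman's moment method for local times [16].

**Lemma 1.** *Let $\bar x\in S$ and $t\ge\rho$, and put $Y=\#\{x\in X_\rho:|G(x-\bar x)|\le t\}$. Then*
$$(\mathbb EY^p)^{1/p}\le C_p\,\rho^{-d}\,t^{\min(j,d)}\log(2+1/t).$$
*This holds for $p=1$ under* (D), *and for every integer $p\ge1$ under* (D) *and* (F).

*Proof.* The case $t\ge1$ is trivial. Otherwise, expand $Y^p$ as a sum over $x_1,\dots,x_p\in X_\rho$. Let $\Delta_i$ be the distance from $x_i$ to the affine hull of $\bar x,x_1,\dots,x_{i-1}$.

Given the earlier increments, $G(x_i-\bar x)$ is Gaussian with covariance $\Delta_i^2I_j$. It therefore has norm at most $t$ with probability at most $C\min(1,t/\Delta_i)^j$. The sum of this bound over $x_i$ is at most $C_p\sum_R(R/\rho)^d(t/R)^j$, where $R=t,2t,4t,\dots$ runs up to $4$. Sum over $x_p$, then over $x_{p-1}$, and so on. ∎

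## 3 A Statistical Model

### 3.1 Setup

Let $u:H\to\mathbb R^m$ and $w:H\to\mathbb R$ be independent Gaussian maps, and put $U=(u,w)$. Independently draw $x_0,x_1,\dots,x_T$ from $\mu$. The inputs and labels are
$$s_t=ux_t,\qquad y_t=wx_t .$$
The learner sees $(s_t,y_t)_{t=1}^T$ and $s_0$, and outputs $\hat y$. Its test loss is $\mathbb E(\hat y-y_0)^2$, averaged over all the randomness. Up to normalization, this is the setting of [5, §4.4] with a general $\mu$.

**The optimal learner.** Let $\mathcal L^\star(T)$ be the smallest loss of any learning rule. The rule may be designed for $\mu$, but it has no access to $U$ or to the $x_t$.

**The ReLU layer.** Let $(a_j,b_j)$ be independent standard Gaussian vectors in $\mathbb R^{m+1}$, and put
$$g_\vartheta(s)=\frac1{\sqrt N}\sum_{j=1}^N\vartheta_j\,(a_j\cdot s+b_j)_+ .$$
The trained weights $\hat\vartheta$ minimize
$$\hat J(\vartheta)=\frac1T\sum_{t=1}^T\big(y_t-g_\vartheta(s_t)\big)^2+\gamma|\vartheta|^2 .$$
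We write $\mathcal L_{\rm ReLU}(N,T)$ for the test loss, optimized over deterministic $\gamma>0$.

### 3.2 The Optimal Loss

We assume (D) throughout, and take $n=T$ and $\ell=\log T$.

#### 3.2.1 The Lower Bound

**Too few inputs.** Let $m<d$, and reveal $U$ to the learner. Averaging over $w$ gives
$$\mathcal L^\star(T)\ge\mathbb E\big|x_0-\mathbb E[x_0\mid u,s_0]\big|^2.\tag{4}$$
The right side does not depend on $T$. We show that it is positive by Kaufman's energy argument [17].

Take two balls $B_1,B_2$ of positive mass at positive distance, and let $\nu_i$ be the image of $\mu|_{B_i}$ under $u$. For $i,j\in\{1,2\}$, their Fourier transforms satisfy
$$\mathbb E\int\hat\nu_i(\xi)\overline{\hat\nu_j(\xi)}\,d\xi=(2\pi)^{m/2}\int_{B_i}\int_{B_j}\frac{d\mu(x)\,d\mu(x')}{|x-x'|^m}\in(0,\infty).$$
The case $i=j$ shows that both measures almost surely have $L^2$ densities. The case $i\ne j$ shows that these densities overlap with positive probability. Where they overlap, the posterior of $x_0$ charges both balls, so (4) is positive.

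**Collisions.** For $m\ge d$, finite data leave an uncertainty about $u$ that acts like noise on the input. The next lemma gives the cost of such noise.

**Lemma 2.** *Assume* (F) *and $m\ge d$. Let $P$ be an orthogonal projection with $|x-Px|\le C\sigma$ on $S$, and let $\mu(A)\ge c$. Draw $x$ from $\mu_A=\mu(\cdot\mid A)$ and observe $s=uPx+\zeta$. Suppose that, given $x$, the noise $\zeta$ is a centered Gaussian independent of $uP$, with covariance between $c\sigma^2I$ and $C\sigma^2I$. Then, for small $\sigma$,*
$$\mathbb E\big|Px-\mathbb E[Px\mid uP,s]\big|^2\ge\begin{cases}c\,\sigma^{m-d},&m>d,\\ c/\log(1/\sigma),&m=d.\end{cases}$$

*Proof.* Let $p_x$ be the density of $s$ given $x$ and $uP$, and put $p=\int p_x\,d\mu_A(x)$. The left side equals
$$\frac12\,\mathbb E\iint|P(x-x')|^2\int\frac{p_xp_{x'}}{p}\,ds\,d\mu_A\,d\mu_A .$$
By (D), for a small constant $c_1$, the set $\mathcal F$ of pairs with $|x-x'|\ge c_1$ has mass at least $1/2$. On this set $|P(x-x')|\ge c_1/2$. By Cauchy–Schwarz, the expression is at least $cI_2^2/I_3$, where
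$$I_2=\mathbb E\iint_{\mathcal F}\int p_xp_{x'}\,,\qquad I_3=\mathbb E\iint_{\mathcal F}\int p_xp_{x'}\,p\,.$$

The quantity $\mathbb E\int p_xp_{x'}\,ds$ is the density at zero of a centered Gaussian with bounded covariance. Hence $I_2\ge c$.

For $I_3$, bound each noise density by a constant times an isotropic Gaussian density of variance $C\sigma^2$. Let $\xi,\xi',\xi''$ be the observations of $x,x',x''$ with independent isotropic noises. Then $\mathbb E\int p_xp_{x'}p_{x''}\,ds$ is at most a constant times the density at zero of $(\xi'-\xi,\xi''-\xi)$.

In each coordinate, $\xi'-\xi$ has variance at least $c$. The conditional variance of $\xi''-\xi$ given $\xi'-\xi$ is
$$\min_{\tau\in\mathbb R}\Big[\big|P\big(x''-(1-\tau)x-\tau x'\big)\big|^2+C\sigma^2\big(1+(1-\tau)^2+\tau^2\big)\Big]\ge c\big(\sigma+\operatorname{dist}(x'',E)\big)^2,$$
where $E$ is the line through $x$ and $x'$. The inequality uses $|x-Px|\le C\sigma$ on $S$. Therefore
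$$I_3\le C\sup_E\int\big(\sigma+\operatorname{dist}(x'',E)\big)^{-m}d\mu(x'').$$
By (F), this is at most $C\sigma^{d-m}$ if $m>d$, and at most $C\log(1/\sigma)$ if $m=d$. ∎

Now assume (S) and put $\sigma=T^{-\alpha/2}$. Condition on $x_1,\dots,x_T$. Let $P$ project onto the span of these points and $E_T$, and put $\delta(x)=|x-Px|$. By (S) and (2), $\delta\le C\sigma$ on $S$ and $\int\delta^2d\mu\ge c\sigma^2$. So $A=\{\delta\ge c'\sigma\}$ has mass at least $c'$ for some $c'>0$.

Reveal $x_1,\dots,x_T$, the map $UP$, and whether $x_0\in A$. This information determines the training set. Given it and $x_0$, the vector $U(x_0-Px_0)$ is distributed as $\mathcal N(0,\delta(x_0)^2I_{m+1})$.

The optimal loss with this information is therefore $\mathbb E\delta(x_0)^2$ plus the expected posterior variance of $wPx_0$. The first term gives
$$\mathcal L^\star(T)\ge cT^{-\alpha}.\tag{5}$$
The posterior of $x_0$ does not depend on $wP$. Averaging over $wP$ and applying Lemma 2 on $A$ gives, under (F),
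$$\mathcal L^\star(T)\ge cT^{-\alpha(m-d)/2}\quad(m>d),\qquad \mathcal L^\star(T)\ge c/\log T\quad(m=d).\tag{6}$$

#### 3.2.2 The Upper Bound

Let $m>d$, and assume the second inequality of (S) with $\alpha\le1$. We construct a learner that estimates the set $US\subset\mathbb R^{m+1}$ at a sequence of resolutions.

**Candidate sets.** Let $k$ run over the powers of two in $[1,T]$. Put $\rho_k=k^{-\alpha/2}$, and let $P_k$ project onto $E_k$. Let $\mathcal A_k$ be a $\rho_k$-net, in operator norm, of the linear maps $E_k\to\mathbb R^{m+1}$ of norm at most $T$. We may take $\log|\mathcal A_k|\le Ck\ell$.

Fix numbers $K_k\ge\ell$, to be chosen below. For $M\in\mathcal A_k$, call $x\in X_{\rho_k}$ *uncrowded* if
$$\#\{x'\in X_{\rho_k}:|MP_k(x'-x)|\le t\}\le K_k(t/\rho_k)^d\qquad\text{for all }t\ge\rho_k .$$
The *centers* are the points $MP_kx$ with $x$ uncrowded. Let $\mathcal C_k(M)$ consist of the points of norm at most $\ell$ that lie within $\ell\rho_k$ of a center.

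**The learner.**

1. Draw a Haar orthogonal matrix $O$ and apply it to the training pairs $(s_t,y_t)$.
2. For each $k$, let $\mathcal C_k$ be a set $\mathcal C_k(M)$ that misses the fewest rotated pairs, breaking ties in a fixed order.
3. Define the *depth* of $z\in\mathbb R^{m+1}$ as the largest $k$ with $z\in\mathcal C_1\cap\mathcal C_2\cap\mathcal C_4\cap\dots\cap\mathcal C_k$. The depth is $0$ if $z\notin\mathcal C_1$.
4. Output the smallest $\hat y$ that maximizes the depth of $O(s_0,\hat y)$. If the maximal depth is $0$, output $0$.

By rotation invariance, $\tilde U=OU$ is a Gaussian map independent of $O$. The sets $\mathcal C_k$ and the true point $z_0=O(s_0,y_0)=\tilde Ux_0$ depend only on $\tilde U$ and the latent samples. The learner searches the line through $z_0$ with direction $\theta=Oe_{m+1}$. *This direction is uniform and independent of $z_0$ and of all the learned sets.*

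**The probability of missing $z_0$.** Condition on $\tilde U$. Let $R(M)$ and $\hat R(M)$ be the true and empirical fractions of points missed by $\mathcal C_k(M)$. Chernoff's bound gives $\mathbb P(R>2\hat R+\tau)\le e^{-cT\tau}$.

Let $M^\star\in\mathcal A_k$ be nearest to $\tilde U|_{E_k}$. A union bound over $\mathcal A_k$, as in Occam's razor [18], yields
$$\mathbb P(z_0\notin\mathcal C_k)\le2\,\mathbb P\big(z_0\notin\mathcal C_k(M^\star)\big)+Ck\ell/T .$$

Let $\bar x\in X_{\rho_k}$ be nearest to $x_0$. With overwhelming probability, (3) holds for $\tilde U$ and
$$|M^\star P_kx-\tilde Ux|\le\ell\rho_k/2\qquad\text{for all }x\in X_{\rho_k}.$$
This follows from (S) and a union bound over polynomially many points. On this event, $z_0\in\mathcal C_k(M^\star)$ unless $\bar x$ is crowded.

If $\bar x$ is crowded, then for some $t=2^i\rho_k\le1$,
$$\#\{x'\in X_{\rho_k}:|\tilde U(x'-\bar x)|\le2\ell t\}>K_k(t/\rho_k)^d .$$
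By Lemma 1 and Markov's inequality, this has probability at most $\ell^{C_p}K_k^{-p}$.

In general we take $K_k=\ell T/k$ and $p=1$. Under (F) we may instead take $K_k=T^\varepsilon$ and $p>1/\varepsilon$. With either choice,
$$\mathbb P(z_0\notin\mathcal C_k)\le\ell^C\,k/T.\tag{7}$$

**The error at a given depth.** Condition on $\tilde U$ and the latent samples, and suppose that $z_0$ has depth $k\ge1$. The learner's point then also lies in $\mathcal C_k$, so $|\hat y-y_0|\le2\ell$.

Let $t\ge4\ell\rho_k$. If $t<|\hat y-y_0|\le2t$, the line passes within $\ell\rho_k$ of a center whose distance from $z_0$ lies in $[t/2,3t]$. For a given center this has probability at most $C(\ell\rho_k/t)^m$ over $\theta$. Since centers are uncrowded, there are at most $\min\{K_k(6t/\rho_k)^d,\,C\rho_k^{-d}\}$ such centers.

Summing over dyadic $t$ gives $\mathbb E_\theta(\hat y-y_0)^2\le\ell^Ce_k$, where
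$$e_k=\max_{\rho_k\le t\le1}\;t^2\min\Big\{1,\;K_k\Big(\frac{\rho_k}t\Big)^{m-d},\;\frac{\rho_k^{m-d}}{t^m}\Big\}.$$

**Summing over depths.** A point whose depth $k$ is below the top level misses $\mathcal C_{2k}$, and the top level has $k>T/2$. So by (7), every depth $k\ge1$ has probability at most $\ell^Ck/T$. Depth $0$ contributes at most $\ell^C/T$ to the loss, because $|\hat y|\le\ell$ and $y_0$ has Gaussian tails. Hence
$$\mathcal L^\star(T)\le\ell^C\Big(\frac1T+\sum_k\frac kT\,e_k\Big).\tag{8}$$

Finally, the inequality $\min(1,z)\le z^\beta$ for $0\le\beta\le1$ gives
$$e_k\le\rho_k^{2(m-d)/\max(m,2)},\qquad e_k\le K_k\,\rho_k^{2\eta},\qquad e_k\le K_k^{2/(m-d)}\rho_k^2,\tag{9}$$
where the last bound requires $m\ge d+2$.

#### 3.2.3 The Result

**Theorem 1.** *Assume* (D).

*(a) If $N_{\rm in}<d$, then $\inf_T\mathcal L^\star(T)>0$. If $N_{\rm in}>d$, then $\mathcal L^\star(T)\le CT^{-c}$.*

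*(b) Assume also* (S) *with $\alpha<1$. If $N_{\rm in}\ge d+2/(1-\alpha)$, then for large $T$,*
$$cT^{-\alpha}\le\mathcal L^\star(T)\le(\log T)^C\,T^{-\alpha}.$$

*(c) Assume* (S) *with $\alpha\le1$, and* (F). *Then for every $N_{\rm in}>d$,*
$$\boxed{\;\lim_{T\to\infty}\frac{-\log\mathcal L^\star(T)}{\log T}=\alpha\,\min\Big\{1,\frac{N_{\rm in}-d}2\Big\}.\;}$$
*If $N_{\rm in}=d$, then $\mathcal L^\star(T)\ge c/\log T$.*

*Proof.* For $\beta\le1$, the dyadic sum $\sum_k(k/T)k^{-\beta}$ is at most $C\ell\,T^{-\beta}$.

(a) The plateau is (4). For the decay, the spans of the nets $X_\rho$ give the second inequality of (S) with exponent $\min(1,2/d)$. Now use (8) with the first bound in (9).

(b) The lower bound is (5). With $K_k=\ell T/k$ and the last bound in (9), the sum in (8) is at most $\ell^C\sum_k(k/T)^{1-2/(m-d)}k^{-\alpha}$. This is at most $\ell^CT^{-\alpha}$, since $1-2/(m-d)\ge\alpha$.

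(c) The lower bounds are (5) and (6). For the upper bound, take $K_k=T^\varepsilon$, use the middle bound in (9), and let $\varepsilon\to0$. ∎

The optimal loss cannot increase with $N_{\rm in}$, and the constant in (5) does not depend on $N_{\rm in}$. So in case (c) the law $T^{-\alpha+o(1)}$ holds uniformly over all $N_{\rm in}\ge d+2$. In particular, the exponent does not change when $T$ passes $N_{\rm in}$.

For a single moving edge, one input gives a plateau, and two inputs give at best logarithmic decay. Three inputs give exponent $1/2$, and four or more give the full exponent $1$.

### 3.3 Decoding with a ReLU Layer

The learner above was designed for $\mu$. We now analyze a ReLU layer, whose features know nothing about $\mu$.

Assume (D), (F) and $1\le d<m$. Put $n=\min(N,T)$ and $\ell=\log n$, and fix a small $\varepsilon>0$. Let $r$ be the power of two in $[n^{-(1-\varepsilon)/d},\,2n^{-(1-\varepsilon)/d})$, and choose
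$$\gamma=r^{d+3}.$$
We write $Y\prec y$ if, for every $\delta>0$, the bound $Y\le n^\delta y$ holds with overwhelming probability.

Regard the label $f(x)=wx$, a feature $\varphi(x)=(a\cdot ux+b)_+$ and the prediction $g_\vartheta(ux)$ as elements of $L^2(\mu)$, with norm $\|\cdot\|$. Let $\mathcal K=\mathbb E_{a,b}[\varphi\otimes\varphi]$, and define
$$\mathsf A(h)\equiv\gamma\langle h,(\mathcal K+\gamma)^{-1}h\rangle=\min_{q}\Big\{\big\|h-\mathbb E_{a,b}[q\varphi]\big\|^2+\gamma\,\mathbb E_{a,b}[q^2]\Big\}.$$
The minimum is over readout functions $q(a,b)$. Appendix B proves the following estimates.

**Lemma 3.** *Let $\mathcal G$ be the event* (3) *for $u$. Then*
$$\mathbb E[\mathsf A(f);\mathcal G]\le\ell^Cr^{2\eta},\tag{10}$$
$$\mathsf A(\varphi)/\gamma\prec r^{-d},\tag{11}$$
$$\sup_{x\in S}\,\sup_{\vartheta\ne0}\frac{g_\vartheta(ux)^2}{\|g_\vartheta\|^2+\gamma|\vartheta|^2}\prec r^{-d}.\tag{12}$$

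Estimate (10) says that the label can be represented. Estimates (11) and (12) say that about $r^{-d}$ features and about $r^{-d}$ samples suffice. The equality of these two counts is the source of equiparameterization.

We use a standard consequence of the operator Bernstein inequality [19], as in [20, 21]. Suppose that $n'$ i.i.d. vectors $\xi$ in a Hilbert space have second moment $\Sigma$, and that $\langle\xi,(\Sigma+\gamma)^{-1}\xi\rangle\le\kappa$ almost surely, with $\kappa\ge1$. Then their empirical second moment satisfies
$$\hat\Sigma+\gamma\succeq\tfrac12(\Sigma+\gamma)\tag{13}$$
except with probability $C\kappa e^{-cn'/\kappa}$.

**Sampling the features.** Call a feature *bad* if $\mathsf A(\varphi)/\gamma>n^{1-\varepsilon/2}$. Fix any $B$. By (11) and Markov's inequality, with overwhelming probability over $u$, a feature is bad with conditional probability at most $n^{-B}$. For large $B$, the bad features then contribute at most $\gamma/2$ to $\mathcal K$ in norm.

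Apply (13) with the bad features replaced by zero. With overwhelming probability, $\mathcal K_N=N^{-1}\sum_j\varphi_j\otimes\varphi_j$ satisfies $\mathcal K_N+\gamma\succeq\frac14(\mathcal K+\gamma)$.

Let $\vartheta^\star$ minimize $J(\vartheta)=\|f-g_\vartheta\|^2+\gamma|\vartheta|^2$. Then
$$J(\vartheta^\star)=\gamma\langle f,(\mathcal K_N+\gamma)^{-1}f\rangle\le4\mathsf A(f).$$

**Sampling the data.** Now let $\Sigma$ and $\hat\Sigma$ be the population and training second moments of the vector $(\varphi_j(x)/\sqrt N)_{j\le N}$. By (12), inequality (13) holds with overwhelming probability. Put $v=\hat\vartheta-\vartheta^\star$. Since both objectives are quadratic,
$$J(\hat\vartheta)-J(\vartheta^\star)=v^{\sf T}(\Sigma+\gamma)v\le2v^{\sf T}(\hat\Sigma+\gamma)v=2\big(\hat J(\vartheta^\star)-\hat J(\hat\vartheta)\big)\le2\hat J(\vartheta^\star).$$
The training-set average of $\hat J(\vartheta^\star)$ is $J(\vartheta^\star)$. So these events contribute at most $12\,\mathbb E[\mathsf A(f);\mathcal G]$ to the test loss.

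We always have $\gamma|\hat\vartheta|^2\le\hat J(0)$, so $\|f-g_{\hat\vartheta}\|^2$ has second moment at most $C\gamma^{-2}$. By Cauchy–Schwarz, the exceptional events contribute a negligible amount. With (10), and after renaming $\varepsilon$, this proves the first statement below.

**Theorem 2.** *Assume* (D), (F) *and $1\le d<N_{\rm in}$. For every $\varepsilon>0$,*
$$\mathcal L_{\rm ReLU}(N,T)\le C\Big(\frac1N+\frac1T\Big)^{(2/d)\eta-\varepsilon}.$$
*If also* (S) *holds with $\alpha=2/d$, and $N_{\rm in}\ge d+2$, then as $N,T\to\infty$,*
$$\mathcal L_{\rm ReLU}(N,T)=\Big(\frac1N+\frac1T\Big)^{\alpha+o(1)}.\tag{14}$$

For the lower bound in (14), inequality (5) gives $cT^{-\alpha}$. In addition, the predictor lies in a subspace of $L^2(\mu)$ of dimension at most $N$ that is independent of $w$. The random function $f$ has covariance eigenvalues $\lambda_I$, so the loss is at least $\sum_{I>N}\lambda_I\ge cN^{-\alpha}$. ∎

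Equation (14) is the law of [5], now for a nonlinear network with a fixed number of inputs.

### 3.4 Comparison with Other Work

Generic projections of finite-dimensional sets in infinite-dimensional spaces were studied by Hunt and Kaloshin [22]. Schroer, Sauer, Ott and Yorke [11] predicted that, with $m$ measurements of a $d$-dimensional attractor, a fraction of order $\rho^{m-d}$ of the points is ambiguous at resolution $\rho$. Barański, Gutman and Śpiewak [12] proved almost sure injectivity for $m>d$, and upper bounds of the predicted form. The threshold $m=d$ and the collision exponent $m-d$ should be credited to this line of work.

Those results take the resolution as given. Theorem 1 determines the resolution that $T$ samples provide when the projection is unknown and the latents are hidden, and it supplies a matching lower bound for every learner.

The passage from Lemma 3 to Theorem 2 follows the leverage-score method [20, 21]. Sharper formulas for random feature regression hold under concentration assumptions on the eigenfunctions [9]. Here both leverage bounds and the regularity of the target are derived from the latent geometry.

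## 4 Discussion of Results

### 4.1 A Truce Between the Dimensions

When $\alpha>2/d$, Theorem 2 gives a smaller exponent than Theorem 1. Appendix A shows that this gap is unavoidable.

**Theorem 3.** *Let $0<d<N_{\rm in}$ and $\alpha\ge2/d$. There is a family of latent distributions, satisfying* (D), (S) *and* (F) *with common constants, with the following property. For every $T$, every learning rule has loss at least $cT^{-(2/d)\eta}$ on some member of the family.*

For nowhere flat data with $\alpha\le1$, the exponents in $T$ are therefore as follows.

| Number of inputs | Best learner designed for $\mu$ | Best worst-case learner (attained by the ReLU layer) |
|---|---|---|
| $N_{\rm in}\le d$ | $0$ | $0$ |
| $d<N_{\rm in}<d+2$ | $\alpha(N_{\rm in}-d)/2$ | $(N_{\rm in}-d)/d$ |
| $N_{\rm in}\ge d+2$ | $\alpha$ | $2/d$ |

The inverse relation between dimension and exponent discussed in [5] thus holds for the worst-case exponent, with numerical factor $2$. The factor $4$ of [3] concerns smooth targets on smooth manifolds.

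For the spectral exponent, only the inequality $\alpha\ge2/d$ holds. In a scene with $D$ edges and enough inputs, the optimal exponent is $1$ for every $D$, while $2/d=1/D$. For a learner adapted to such data, the intrinsic dimension fixes how many inputs are needed, and the spectrum fixes how fast the loss then falls.

### 4.2 The Limits of the Model

The restriction $\alpha\le1$ covers the exponents measured in [1, 2]. It cannot be removed from Theorem 1. For every $\alpha>\max(1,2/d)$, §A.3 gives a distribution satisfying all three properties on which no learner reaches exponent $\alpha$.

Our results determine exponents and leave the prefactors open. Inputs and labels are noiseless, and the constant in Theorem 2 depends on $N_{\rm in}$. When $\alpha>2/d$, we show that the ReLU exponent is optimal in the worst case, but we do not show that it is the exact exponent on each distribution.

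## 5 Conclusion and Future Directions

A scaling law can continue indefinitely past the input dimension, provided that the latent data have a smaller intrinsic dimension. For nowhere flat data with $\alpha\le1$ we found the exact optimal exponent for every number of inputs. We also showed that a random ReLU layer decodes at the best rate available without knowledge of the latent distribution.

***Can the spectral exponent be reached efficiently?*** The learner of §3.2.2 performs an exhaustive search. Theorem 3 shows that some knowledge of $\mu$ is needed to beat $2/d$, but for structured families such as scenes of independent objects, a suitable architecture might supply it. Whether gradient training can then raise the exponent from $2/d$ to $\alpha$ remains open.

## A Tree Models

### A.1 The Construction

Fix $\alpha\ge2/d$. Let $H_1,H_2,\dots$ be orthogonal spaces of dimensions $k_l=\lceil2^{2l/(\alpha d)}\rceil\le2^l$. Put $r_l=c_02^{-l/d}$, with $c_0$ small, so that $r_l^2\asymp k_l^{-\alpha}$.

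A *node of level $l$* is a word in $\{\pm1\}^{l-1}$. Give each such node an independent vector $v\sim\mathcal N(0,I/k_l)$ in $H_l$. Condition each level on the event that, for all its nodes and all pairs of distinct nodes,
$$\tfrac12\le|v|\le2,\qquad|\langle v,v'\rangle|\le Ck_l^{-1/4},\qquad\Big\|2^{1-l}\sum_v v\otimes v\Big\|\le\frac C{k_l}.\tag{15}$$
For large $C$, standard Gaussian bounds [15] show that this event has positive probability, and that it fails with probability at most $Ce^{-c\sqrt{k_l}}$.

Let $\mu$ be the law of
$$x(\omega)=\sum_{l\ge1}r_l\,\omega_l\,v_{\omega_1\dots\omega_{l-1}},$$
where the address $\omega$ is uniform in $\{\pm1\}^{\mathbb N}$.

**Property (D).** Addresses that first differ at position $l$ give points at distance $\asymp r_l$. A cylinder of length $l$ has mass $2^{-l}\asymp r_l^d$.

**Property (S).** The first $l$ blocks have total dimension $\asymp k_l$ and approximate every point within $Cr_l$. The second moment of the component in $H_l$ has trace at least $r_l^2/4$ and norm at most $Cr_l^2/k_l$. So every subspace of dimension at most $k_l/(8C)$ leaves a mean squared residual of at least $r_l^2/8$.

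**Property (F).** Consider the addresses whose points lie within $\rho$ of a given $p$-dimensional flat. Call a node *branching* if both of its children begin such addresses.

For a branching node of level $l$, subtract two such points, one from each child, and divide by $r_l$. The resulting vector has bounded norm. It vanishes in the earlier blocks and equals $2v$ in $H_l$. It also lies within $2\rho/r_l$ of a fixed $p$-dimensional subspace.

By (15), beyond some level $l_0(p)$, any $p+1$ node vectors from one level are nearly orthogonal. So for any $p+1$ branching nodes beyond $l_0(p)$, the vectors just constructed form a bounded block triangular system with well-conditioned diagonal blocks. Its least singular value is at least some $c_p>0$. One of these nodes must therefore have $r_l\le C_p\rho$.

Hence at most $2^{l_0}+p$ branching nodes have $r_l>C_p\rho$. The addresses are then covered by at most $2^{l_0}+p+1$ cylinders of mass $O_p(\rho^d)$, which proves (F).

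### A.2 Proof of Theorem 3

It suffices to bound the loss averaged over the random tree, for large $T$. Choose $l$ with $2T\le2^l<4T$. Put $\sigma=r_l\asymp T^{-1/d}$, and let $P$ project onto the first $l$ blocks.

We may clip the prediction to $[-T,T]$ and then drop the conditioning (15) at the levels beyond $l$. The labels have bounded moments of every order, and the dropped events fail with probability at most $Ce^{-T^c}$. So these two steps raise the loss by less than any inverse power of $T$.

Let $A$ be the union of the cylinders of length $l$ that contain no training address. It has mass at least $1/2$. Reveal to the learner:

- the map $U$ and all node vectors up to level $l$;
- the training addresses and all node vectors along them;
- whether $x_0\in A$.

If $x_0\in A$, its deeper node vectors are fresh Gaussians. So $U(x_0-Px_0)$ is conditionally independent of $Px_0$, and it is a centered Gaussian with covariance
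$$\Gamma=\sum_{j>l}r_j^2\,U_jU_j^{\sf T}/k_j,\qquad U_j=U|_{H_j}.$$
The matrix $\Gamma$ is independent of $UP$. It lies between $c\sigma^2I$ and $C\sigma^2I$ with probability tending to one.

Even given $Px_0$ and $s_0$, the label then has variance at least $c\sigma^2$. So the loss is at least $c\sigma^2$.

Lemma 2 also applies, since the law of $Px_0$ depends only on the first $l$ levels. It shows that estimating $wPx_0$ costs at least $c\sigma^{m-d}$. Since $\mathbb E(y_0-wPx_0)^2\le C\sigma^2$, the loss is also at least $c\sigma^{m-d}-C\sigma^2$. Together the two bounds give $c\sigma^{2\eta}$. ∎

### A.3 Failure for $\alpha>1$

Let $\alpha>\max(1,2/d)$. At each level, replace the vectors of $\min(k_l,2^{l-1})$ nodes by new orthonormal directions used nowhere else. The block dimensions at most double and (15) persists, so (D), (S) and (F) still hold.

Take $2^l\asymp T$. With probability at least $ck_l/T$, the test address passes through a modified node of level $l$ that no training address visits. In that case $x_0$ is at distance at least $r_l$ from the span of $x_1,\dots,x_T$. So even if all the latent vectors are revealed, the loss is at least
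$$c\,k_lr_l^2/T\asymp T^{-1-\frac2{\alpha d}(\alpha-1)}.$$
This exponent is strictly smaller than $\alpha$.

## B Estimates for the ReLU Layer

We prove Lemma 3, working on the event $\mathcal G$.

### B.1 The Cost of a Sum of Bumps

Let $\|g\|_{\mathcal H}^2$ be the least value of $\mathbb E[q^2]$ over representations $g(s)=\mathbb E[q(a,b)(a\cdot s+b)_+]$ valid for $|s|\le\ell$. Then
$$\mathsf A(h)\le\|h-g\circ u\|^2+\gamma\|g\|_{\mathcal H}^2 .$$
Since $\mathbb E[(a,b)(a\cdot s+b)_+]=(s,1)/2$, the norm of an affine function is at most twice the norm of its coefficient vector.

Let $g$ be smooth and supported in $|s|<\ell$. We use the Radon representation, as in [23]. Fourier inversion in polar coordinates gives
$$g(s)=\int_{|e|=1}g_e(e\cdot s)\,de,\qquad g_e(t)=c_m\int_{\mathbb R}\hat g(\tau e)|\tau|^{m-1}e^{i\tau t}d\tau .$$
By Taylor's formula, on $|s|\le\ell$ the function $g$ equals an affine function plus
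$$\int_{|e|=1}\int_{-\ell}^{\ell}g_e''(\beta)\,(e\cdot s-\beta)_+\,d\beta\,de .$$

For Gaussian $(a,b)$, the variables $e=a/|a|$, $\beta=-b/|a|$ and $|(a,b)|$ are independent. The first is uniform, and the second has density proportional to $(1+\beta^2)^{-(m+1)/2}$. So the integral has squared norm at most $\ell^C\iint|g_e''|^2$.

The affine part obeys a bound of the same form, because it cancels the integral on the sphere $|s|=\ell$. Plancherel's identity now gives
$$\|g\|_{\mathcal H}^2\le\ell^C\int|\hat g(\xi)|^2|\xi|^{m+3}d\xi .$$

Suppose that $g=\sum_ig_i$, where the $g_i$ are supported in boundedly overlapping balls of radius $C\rho$ and satisfy $|\nabla^jg_i|\le C_j\,h_i\,\rho^{-j}$. For integer $j$ we have $\int|\nabla^jg|^2\le C\rho^{m-2j}\sum_ih_i^2$. Interpolating to $j=(m+3)/2$ gives
$$\|g\|_{\mathcal H}^2\le\ell^C\rho^{-3}\sum_ih_i^2.\tag{16}$$

For each dyadic $\rho\in[r,1]$, fix a smooth nonnegative partition of unity $\chi_z(s)=\chi((s-z)/\rho)$, indexed by $z\in\rho\mathbb Z^m$, with $\chi$ compactly supported. Call $z$ *active* if the support of $\chi_z$ meets $uS$. All sums below run over active points.

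### B.2 The Label: Proof of (10)

Define
$$W(\rho)=\iint\big(f(x)-f(x')\big)^2\,\mathbf 1\{|u(x-x')|\le4\ell\rho\}\,d\mu\,d\mu .$$
By the independence of $u$ and $w$, and by (D),
$$\mathbb EW(\rho)\le C\iint|x-x'|^2\min\Big(1,\frac{\ell\rho}{|x-x'|}\Big)^md\mu\,d\mu\le\ell^C\rho^{d+2\eta}.$$

For an active $z$ at scale $\rho$, let $f_z$ be the average of $f$ over $\{x:|ux-z|\le\ell\rho\}$. By (3), this set contains a latent ball of radius $\rho$, so its mass is at least $c\rho^d$. Each $x$ lies in at most $\ell^C$ such sets at a given scale.

Put $g_\rho=\sum_zf_z\chi_z$. Jensen's inequality gives
$$\|f-g_r\circ u\|^2\le Cr^{-d}W(r).$$

For $r\le\rho\le1/2$, put
$$h_\rho=\sum_{z,z'}(f_z-f_{z'})\chi_z\chi_{z'},$$
where $z$ has scale $\rho$ and $z'$ has scale $2\rho$. On $uS$ we have $h_\rho=g_\rho-g_{2\rho}$. Hence $g=g_1+\sum_\rho h_\rho$ agrees with $g_r$ on $uS$.

By Jensen's inequality, the sum of $(f_z-f_{z'})^2$ over overlapping pairs is at most $\ell^C\rho^{-2d}W(\rho)$. So (16) gives
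$$\gamma\,\mathbb E\big[\|h_\rho\|_{\mathcal H}^2;\mathcal G\big]\le\ell^Cr^{d+3}\rho^{2\eta-d-3}\le\ell^Cr^{2\eta}.$$
Also $\|g_1\|_{\mathcal H}^2\le\ell^C\|f\|^2$. There are $O(\ell)$ scales, and (10) follows.

### B.3 A Feature: Proof of (11)

Write the feature as $|a|(e\cdot s-\beta)_+$, and note that $|(a,b)|\prec1$. If $|\beta|>\ell$, the feature is affine on $|s|\le\ell$ and the claim is immediate. So assume $|\beta|\le\ell$.

Given $e$, the map $e\cdot u$ is a one-dimensional Gaussian map. Apply Lemma 1 with $j=1\le d$, and take a union bound over $\bar x\in X_\rho$. For all dyadic $\rho\in[r,1]$ this gives
$$\#\{x\in X_\rho:|e\cdot ux-\beta|\le2\ell\rho\}\prec\rho^{1-d}.$$
By (3), the number of active $z$ within $C\rho$ of the hyperplane $e\cdot s=\beta$ is then $\prec\rho^{1-d}$. Likewise $\mu\{x:|e\cdot ux-\beta|\le r\}\prec r$.

Let $\psi_\rho$ be the function $t_+$ convolved with a fixed even mollifier, rescaled to $[-\rho,\rho]$. It equals $t_+$ for $|t|\ge\rho$. With $t=e\cdot s-\beta$, write
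$$t_+=\psi_1+\sum_{r\le\rho\le1/2}(\psi_\rho-\psi_{2\rho})+(t_+-\psi_r).$$
Multiply each smooth term by the sum $\sum_z\chi_z$ at its own scale, which equals one on $uS$.

By (16), the first term has squared norm at most $\ell^C$. The term of scale $\rho$ consists of $\prec\rho^{1-d}$ bumps of height $O(\rho)$, so its squared norm is $\prec\rho^{-d}$. The last term is bounded by $r$ and is supported on a set of mass $\prec r$. Therefore
$$\mathsf A(\varphi)\prec r^3+\gamma r^{-d}=2\gamma r^{-d}.$$

### B.4 A Sample: Proof of (12)

There are polynomially many balls $B=B(\bar x,r)$ with $\bar x\in X_r$, so it suffices to treat one of them. By (3), $u$ maps $B\cap S$ to within $\ell r$ of $\bar s=u\bar x$.

**The network is locally almost affine.** Let $g^{\rm lin}$ be $g_\vartheta$ with each unit's activation pattern frozen at $\bar s$. For $|s-\bar s|\le\ell r$, Cauchy–Schwarz gives
$$|g_\vartheta(s)-g^{\rm lin}(s)|^2\le|\vartheta|^2(\ell r)^2\,\frac1N\sum_j|a_j|^2\,\mathbf 1\{|a_j\cdot\bar s+b_j|\le|a_j|\ell r\}.$$
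Each summand has $p$-th moment at most $C_p\ell r$, and $N\ell r\ge1$. By Rosenthal's inequality, the average is $\prec r$. Hence
$$|g_\vartheta(s)-g^{\rm lin}(s)|^2\prec r^3|\vartheta|^2,$$
uniformly in $\vartheta$ and in such $s$.

**The inputs locally fill every direction.** Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of the covariance of $\mu(\cdot\mid B)$. By (D) and (F), at least half of the mass of $B$ lies at distance $c_pr$ or more from any $p$-dimensional flat. Hence $\sum_{i>p}\kappa_i\ge c_p^2r^2/2$.

For a fixed unit vector $e$, the variance of $e\cdot ux$ over $B$ is distributed as $\sum_i\kappa_i\xi_i^2$, with independent standard Gaussians $\xi_i$. For $z>0$,
$$\prod_i(1+z\kappa_i)\ge\frac{z^p}{p!}\Big(\sum_{i>p}\kappa_i\Big)^p .$$
The exponential Markov inequality therefore gives
$$\mathbb P\Big(\sum_i\kappa_i\xi_i^2\le\tau r^2\Big)\le3\prod_i\Big(1+\frac{2\kappa_i}{\tau r^2}\Big)^{-1/2}\le C_p\tau^{p/2}.$$

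Take $p$ large and use a $1/n$-net of unit vectors $e$. The covariance of $ux$ over $B$ has norm at most $\ell^2r^2$. So for every $\delta>0$, its least eigenvalue is at least $n^{-\delta}r^2$ with overwhelming probability. Consequently, uniformly over affine functions $h$,
$$\sup_{x\in B\cap S}h(ux)^2\prec\frac1{\mu(B)}\int_Bh(ux)^2\,d\mu .$$

Apply this to $g^{\rm lin}$ and use the first step twice. Uniformly over $x\in B\cap S$ and $\vartheta$,
$$g_\vartheta(ux)^2\prec\frac{\|g_\vartheta\|^2}{\mu(B)}+r^3|\vartheta|^2\le Cr^{-d}\big(\|g_\vartheta\|^2+\gamma|\vartheta|^2\big).$$
This is (12), and Lemma 3 is proved. ∎

## References

[1] J. Kaplan et al., "Scaling laws for neural language models," arXiv:2001.08361.

[2] J. Hoffmann et al., "Training compute-optimal large language models," arXiv:2203.15556.

[3] U. Sharma and J. Kaplan, "Scaling laws from the data manifold dimension," *JMLR* 23 (2022).

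[4] Y. Bahri, E. Dyer, J. Kaplan, J. Lee and U. Sharma, "Explaining neural scaling laws," *PNAS* 121 (2024).

[5] A. Maloney, D. A. Roberts and J. Sully, "A solvable model of neural scaling laws," arXiv:2210.16859.

[6] E. Paquette, K. L. Xiao and Y. Zhu, "Power-law spectrum of the random feature model," arXiv:2603.14578.

[7] A. Wortsman and B. Loureiro, "Kernel ridge regression under power-law data: spectrum and generalization," arXiv:2510.04780.

[8] S. Spigler, M. Geiger and M. Wyart, "Asymptotic learning curves of kernel methods: empirical data versus teacher–student paradigm," *J. Stat. Mech.* (2020).

[9] L. Defilippis, B. Loureiro and T. Misiakiewicz, "Dimension-free deterministic equivalents and scaling laws for random feature regression," *NeurIPS* (2024).

[10] T. Hamm and I. Steinwart, "Adaptive learning rates for support vector machines working on data with low intrinsic dimension," *Ann. Statist.* 49 (2021).

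[11] C. G. Schroer, T. Sauer, E. Ott and J. A. Yorke, "Predicting chaos most of the time from embeddings with self-intersections," *Phys. Rev. Lett.* 80 (1998).

[12] K. Barański, Y. Gutman and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity* 33 (2020); "Prediction of dynamical systems from time-delayed measurements with self-intersections," *J. Math. Pures Appl.* (2024).

[13] C. Stringer, M. Pachitariu, N. Steinmetz, M. Carandini and K. D. Harris, "High-dimensional geometry of population responses in visual cortex," *Nature* 571 (2019).

[14] M. Wakin, D. Donoho, H. Choi and R. Baraniuk, "The multiscale structure of non-differentiable image manifolds," *Proc. SPIE Wavelets XI* (2005).

[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[16] S. M. Berman, "Local nondeterminism and local times of Gaussian processes," *Indiana Univ. Math. J.* 23 (1973).

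[17] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika* 15 (1968).

[18] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, "Occam's razor," *Inform. Process. Lett.* 24 (1987).

[19] S. Minsker, "On some extensions of Bernstein's inequality for self-adjoint operators," *Statist. Probab. Lett.* 127 (2017).

[20] F. Bach, "On the equivalence between kernel quadrature rules and random feature expansions," *JMLR* 18 (2017).

[21] D. Hsu, S. Kakade and T. Zhang, "Random design analysis of ridge regression," *Found. Comput. Math.* 14 (2014).

[22] B. Hunt and V. Kaloshin, "Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces," *Nonlinearity* 12 (1999).

[23] G. Ongie, R. Willett, D. Soudry and N. Srebro, "A function space view of bounded norm infinite width ReLU nets: the multivariate case," *ICLR* (2020).
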